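\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cV{\mathcal{V}}
\def\cY{\mathcal{Y}}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\MAP{\mathrm{MAP}}

\title{The Cost of Calibrated Decoding with a Black-Box MAP Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The consistency guarantee of projection-based losses for structured prediction requires projecting the scores before each prediction. We determine what this step costs when the projection set is the marginal polytope and the output space is accessible only through a MAP oracle. Outputs are strings over $m$ letters, evaluated by the normalized Hamming loss. The smallest excess risk that $T$ oracle calls can guarantee, over all output spaces and all near-minimizers of the surrogate, is $\Theta(1/\sqrt T)$ for Euclidean projections and $\Theta(\min\{1,\sqrt{m/T}\})$ for Kullback-Leibler projections. The lower bounds apply to all randomized decoders once the string length is at least of order $T^3\log T$. On strings of length exponential in $T$, the Euclidean rate is also a lower bound for every convex loss that respects the symmetries of the output space and never penalizes a larger margin. Finally, at constant accuracy, Kullback-Leibler decoding can require a number of calls nearly linear in the dimension, and decoding a conditional random field can require exponentially many.
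\end{abstract}

\section{Introduction}

A structured predictor scores the parts of an output and assembles them into a valid whole, such as a tag sequence, a tree or a permutation. The basic tool for doing so is a maximum a-posteriori (MAP) oracle, which returns the valid output of highest total score.

Convex surrogate losses differ in how much they ask beyond this oracle. The squared loss is consistent with one MAP call per prediction \cite{ciliberto}, but training with it makes no use of which outputs are valid. The conditional random field (CRF) loss \cite{lafferty} uses that information, and its consistent decoder needs marginal inference \cite{nowak19}. Blondel \cite{blondel} proposed losses built from a Euclidean or Kullback-Leibler (KL) projection, preferably onto the marginal polytope. He proved that they are consistent under \textbf{calibrated decoding}, which first projects the scores and then calls the MAP oracle. He noted that the Frank-Wolfe algorithm reduces the Euclidean projection to MAP calls and that the KL case is harder. The two geometries were about equally accurate in his experiments.

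Since only one label is wanted at the end, decoding could be much cheaper than projecting. In multiclass classification, for example, the projection preserves the top class and can be skipped. A different loss could also exploit the output space during training and still be cheap to decode. We give tight limits on both kinds of improvement, for strings of length $k$ over $m$ letters, the Hamming loss, and decoders that see the output space only through a MAP oracle. Our results, collected in Table~\ref{tab}, are the following.
\begin{itemize}
\item For long enough strings, guaranteeing excess risk $\epsilon$ takes $\Theta(1/\epsilon^2)$ calls with Euclidean projections and $\Theta(m/\epsilon^2)$ calls with KL projections. The lower bounds need only polynomial length. The factor $m$ is already necessary at constant accuracy for $k=O(\log m)$.
\item The Euclidean projection loss is \textbf{optimal}, up to a constant factor, among all convex losses that are symmetric and never penalize a larger margin. This class contains the hinge, max-min and CRF losses. The lower bound uses strings of length exponential in $1/\epsilon^2$.
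\item The CRF loss needs $e^{\Omega(k)}$ calls at constant accuracy. Projections are therefore exponentially cheaper than marginal inference in this model.
\end{itemize}

\begin{table}[t]
\centering
\caption{MAP calls per prediction needed to guarantee a small excess Hamming risk $\epsilon$, in the worst case over output spaces. The length $k$ is large, as specified in each proposition.}
\label{tab}
\begin{tabular}{lll}
\toprule
Surrogate loss & Calls & Reference\\
\midrule
Squared loss & $1$ & \cite{ciliberto}\\
Euclidean projection onto the marginal polytope & $\Theta(1/\epsilon^2)$ & Propositions \ref{prop:upper}, \ref{prop:tight}\\
KL projection onto the marginal polytope & $\Theta(m/\epsilon^2)$ & Propositions \ref{prop:upper}, \ref{prop:tight}\\
Any convex, symmetric, margin-monotone loss & $\Omega(1/\epsilon^2)$ & Proposition \ref{prop:all}\\
CRF loss & $e^{\Omega(k)}$ & Proposition \ref{prop:crf}\\
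\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation.} We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. Inner products, norms and logarithms of matrices are entrywise, with $0\log 0=0$. The all-ones matrix is $\mathbf 1$. We assume $m\ge2$.

\section{Background and related work}

\paragraph{Outputs and risks.} An output space is a nonempty set $\cY\subseteq[m]^k$, whose elements we call labels. For instance, permutations form an output space with $m=k$. We encode $y$ by the matrix $\varphi(y)\in\{0,1\}^{k\times m}$ whose $j$th row indicates $y_j$. The marginal polytope $\cM$ is the convex hull of $\varphi(\cY)$. A MAP oracle is any map with $\MAP(\theta)\in\argmax_{y\in\cY}\langle\theta,\varphi(y)\rangle$.

The target loss is the fraction of wrong letters, $L(\hat y,y)=1-\langle\varphi(\hat y),\varphi(y)\rangle/k$. If $Y\sim q$ and $\mu=\EE\,\varphi(Y)$, the excess risk of predicting $\hat y$ is
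\[
\delta\ell(\hat y,q)=\frac1k\max_{y\in\cY}\langle\varphi(y)-\varphi(\hat y),\mu\rangle .
\]
For a surrogate $S\colon\RR^{k\times m}\times\cY\to\RR_+$, we put $s(\theta,q)=\EE\,S(\theta,Y)$ and $\delta s(\theta,q)=s(\theta,q)-\inf_{\theta'}s(\theta',q)$. These are the risks at a single input. Population risks are their averages over inputs.

\paragraph{Projection-based losses.} Let $\Psi(u)=\sum_{j,a}\psi(u_{ja})$, where $\psi$ is continuous and strictly convex on $[0,1]$. With $f_\theta(u)=\langle\theta,u\rangle-\Psi(u)$, the projection and its Fenchel-Young loss \cite{fy,blondel} are
\[
P(\theta)=\argmax_{u\in\cM}f_\theta(u)
\quad\text{and}\quad
S^\Psi(\theta,y)=f_\theta(P(\theta))-f_\theta(\varphi(y)).
\]
We write $S^{\mathrm{Euc}}$ when $\psi(x)=x^2/2$, which is the SparseMAP loss \cite{sparsemap}, and $S^{\mathrm{KL}}$ when $\psi(x)=x\log x$. Fenchel duality gives
\begin{equation}\label{eq:excess}
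\delta s(\theta,q)=f_\theta(P(\theta))-f_\theta(\mu).
\end{equation}
Thus $\theta$ minimizes the surrogate risk exactly when $P(\theta)=\mu$. The calibrated decoder of \cite{blondel} is $\MAP(P(\theta))$.

\paragraph{Consistency with one call.} The perceptron \cite{collins}, hinge \cite{tsochantaridis} and CRF losses are in general inconsistent with the decoder $\MAP(\theta)$ \cite{nowak19,nowak22}. The max-min loss \cite{nowak20} has one minimizer that this decoder handles correctly. It also has a guarantee for all scores when optimal labels have probability bounded away from zero, a condition that fails in the instance behind Proposition~\ref{prop:all}. These works study particular losses. We treat a whole class of losses and any number of calls.

\paragraph{Frank-Wolfe methods.} The $O(1/T)$ rate for smooth objectives is classical \cite{jaggi}. The matching lower bounds of \cite{jaggi,lan} require the output to be a convex combination of oracle answers. They use the simplex, where decoding takes one call. Recent lower bounds over strongly convex sets \cite{grimmer}, including for randomized methods \cite{pokutta}, also concern the objective value. They do not apply to an algorithm that only has to return a good label.

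For entropic objectives, the unbounded gradient has been handled by shrinking the domain \cite{krishnan}, by smoothing \cite{hazan}, and by playing a log-loss forecaster against the oracle \cite{tiapkin}. Our KL upper bound is a weighted version of the last idea. The lower bounds are our main contribution.

\section{Decoding with a MAP oracle}

\paragraph{Oracle model.} A \textbf{$T$-call decoder} is a randomized algorithm $d$ that knows $k$ and $m$, receives $\theta$, makes at most $T$ adaptive calls to a MAP oracle for $\cY$, and returns a label in $\cY$. It has no other access to $\cY$. Its queries are arbitrary real matrices, and its computation is unrestricted.

From now on, a loss $S$ means a choice of surrogate for each $\cY\subseteq[m]^k$. Its decoding error is
\[
\cE_T(S)=\inf_{d}\ \sup_{\cY,\,\MAP,\,q}\ \inf_{\alpha>0}\ \sup_{\theta:\ \delta s(\theta,q)\le\alpha}\ \EE\,\delta\ell(d(\theta),q),
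\]
where $d$ ranges over $T$-call decoders and the expectation is over their randomness. Any guarantee of the form $\EE\,\delta\ell\le\epsilon+\omega(\delta s)$, with $\omega$ continuous and zero at zero, must have $\epsilon\ge\cE_T(S)$. This is so even if $\omega$ depends on $\cY$.

Like the guarantee in \cite[Proposition 5]{blondel}, this definition covers all scores of small surrogate risk. The requirement matters. For $S^{\mathrm{Euc}}$, a score in $\cM$ is its own projection and needs one call. The hard scores lie outside $\cM$, which is exactly where $S^{\mathrm{Euc}}$ is smaller than the squared loss.

\paragraph{Two decoders.} Start from $u_0=\mathbf 1/m$. For $t=1,\dots,T-1$, set $\gamma_t=2/(t+1)$ and
\begin{equation}\label{eq:fw}
y_t=\begin{cases}
\MAP(\theta-u_{t-1}) & \text{(Euclidean)},\\
\MAP\big(\theta-\log((1-\gamma_t)u_{t-1}+\gamma_t\mathbf 1)\big) & \text{(KL)},
\end{cases}
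\qquad
u_t=(1-\gamma_t)u_{t-1}+\gamma_t\varphi(y_t).
\end{equation}
Return $\hat y=\MAP(u_{T-1})$. The first rule is the Frank-Wolfe algorithm. The second evaluates each logarithm at the value that the entry would have if it were selected, so the query is always finite.

\begin{proposition}[Calibration with $T$ calls]\label{prop:upper}
For all $\cY$, $\theta$ and $q$, the decoders \eqref{eq:fw} satisfy
\[
\delta\ell(\hat y,q)\le\epsilon_T+2\sqrt{\delta s(\theta,q)/k},
\]
where $\epsilon_T=4/\sqrt T$ for $S^{\mathrm{Euc}}$ and $\epsilon_T=\sqrt{8m/T}$ for $S^{\mathrm{KL}}$. In particular, $\cE_T\le\epsilon_T$ in each case.
\end{proposition}

The proof is in \S\ref{app:upper}. By Jensen's inequality, the same bound holds for population excess risks.

\section{Lower bounds for projection-based losses}

\paragraph{Tight rates.} Both decoders are optimal up to constant factors when the strings are long enough.

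\begin{proposition}[Matching lower bounds]\label{prop:tight}
There are absolute constants $c,C>0$ such that, for all $T\ge1$, $m\ge2$ and $k\ge CT^3\log(2T)$,
\[
\cE_T(S^{\mathrm{KL}})\ge c\min\{1,\sqrt{m/T}\}
\qquad\text{and}\qquad
\cE_T(S^\Psi)\ge c/\sqrt T\quad\text{for every }\psi .
\]
Both bounds hold even if the decoder is only tested at exact minimizers of the surrogate risk.
\end{proposition}

In the proof (\S\ref{app:tight}), a label consists of a signal block, of one of two types, and a filler block. Both types may take their filler from $T$ small Hamming balls. One type, chosen at random, also has a few extra fillers whose average is perfectly uniform. The projection prefers that type, so a good decoder must identify it. The radii of the balls decrease slowly, which makes the $t$th ball beat all later balls and all extra fillers on the $t$th query. The decoder thus never sees an extra filler. The decreasing radii adapt Nemirovski's decreasing offsets \cite{nemirovski} to MAP oracles on sets of strings.

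The proposition also limits the computation of the projection itself, and hence of the gradient $P(\theta)-\varphi(y)$ of the loss. Indeed, an estimate $u$ with $\EE\|u-P(\theta)\|_1\le\epsilon k$ and one more call give excess risk at most $\epsilon$ at exact minimizers.

\paragraph{Short strings.} The dependence of the KL loss on $m$ requires neither long strings nor large scores.

\begin{proposition}[Nearly linear dependence on the dimension]\label{prop:short}
For every $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all large $m$, with some $k\le C\log m$. For every decoder making at most $cm$ calls, there are an output space, a MAP oracle and a distribution $q$ such that $\theta=0$ minimizes the risk of $S^{\mathrm{KL}}$, the best label has Hamming risk at most $\epsilon$, and $d(0)$ has expected Hamming risk at least $1-\epsilon$.
\end{proposition}

The proof is in \S\ref{app:short}. In terms of the dimension $p=km$, any fixed excess risk below one can cost $\Omega(p/\log p)$ calls with the KL loss. With the Euclidean loss, it costs a constant number of calls.

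\section{Lower bounds for other losses}

\paragraph{Margin-monotone losses.} We call a loss \textbf{margin-monotone} if
\[
S(\theta+\nu,y)\le S(\theta,y)\quad\text{whenever }y\in\argmax_{y'\in\cY}\langle\nu,\varphi(y')\rangle .
\]
In words, widening the lead of the true label over all others never increases the loss. We call it \textbf{symmetric} if $S(\pi\theta,\pi y)=S(\theta,y)$ for every permutation $\pi$ of the $k$ positions that maps $\cY$ to itself.

Every loss of the form $\max_{u\in\cM}\{\langle\theta,u-\varphi(y)\rangle-\Omega_y(u)\}$ is convex and margin-monotone, because $\langle\nu,u-\varphi(y)\rangle\le0$ on $\cM$. The perceptron, hinge, max-min and CRF losses and all the losses $S^\Psi$ have this form, and they are symmetric.

\begin{proposition}[Optimality of the Euclidean projection loss]\label{prop:all}
Let $T\ge1$, $m\ge2$ and $k>4^{12T}$. If $S$ is convex in $\theta$, symmetric and margin-monotone on every $\cY\subseteq[m]^k$, then
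\[
\cE_T(S)\ge\frac1{25\sqrt T}\ge\frac1{100}\,\cE_T(S^{\mathrm{Euc}}).
\]
\end{proposition}

The loss may depend on $T$ and $\cY$ in any way, and need not be smooth or efficiently computable. The proof (\S\ref{app:all}) uses a face of $\cM$ with $12T$ interchangeable vertices. For the uniform distribution on them, the three assumptions force a score that merely points at the face to be nearly optimal. The best prediction is the letterwise majority of the vertices, and the decoder sees only $T$ of them.

Margin-monotonicity cannot be dropped. The squared loss and the losses obtained by projecting onto a product of simplices are convex and symmetric, and their calibrated decoders make one call.

\paragraph{The CRF loss.} Some losses in the class are far more costly. The CRF loss is
\[
S^{\mathrm{CRF}}(\theta,y)=\log\sum_{y'\in\cY}e^{\langle\theta,\varphi(y')-\varphi(y)\rangle}.
\]

\begin{proposition}[Exponential cost of the CRF loss]\label{prop:crf}
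For all large $k$ divisible by $32$ and all $1\le T\le e^{k/1200}$, we have $\cE_T(S^{\mathrm{CRF}})\ge1/5$.
\end{proposition}

The proof (\S\ref{app:crf}) uses the fact that a Hamming ball has many points relative to the scores it can reach. This effect appears in the work of Barvinok and Samorodnitsky on counting through optimization \cite{barvinok}.

\section{Conclusion}

For long strings under the Hamming loss, calibrated decoding from a black-box MAP oracle is as costly as approximating the projection. The KL geometry costs a factor of the alphabet size more than the Euclidean one, and no convex, symmetric, margin-monotone loss improves on the Euclidean rate. These are worst-case statements. They do not restrict dedicated algorithms for known polytopes, such as those listed in \cite{blondel}. We do not know whether Proposition~\ref{prop:all} holds with strings of polynomial length, or without symmetry.

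\appendix
\section{Proofs}

\subsection{Calibration with $T$ calls (Proposition \ref{prop:upper})}\label{app:upper}

For $T=1$ the bounds exceed one, so let $T\ge2$. Write $f=f_\theta$, $f^\star=f(P(\theta))$ and $e_t=f^\star-f(u_t)$. We first show that
\begin{equation}\label{eq:rec}
e_t\le(1-\gamma_t)e_{t-1}+A\gamma_t^2,
\end{equation}
with $A=k$ in the Euclidean case and $A=km$ in the KL case.

\paragraph{Euclidean case.} Concavity and the choice of $y_t$ give $\langle\theta-u_{t-1},\varphi(y_t)-u_{t-1}\rangle\ge e_{t-1}$. Expanding the quadratic $f(u_t)$ and using $\|\varphi(y_t)-u_{t-1}\|_2^2\le2k$ gives \eqref{eq:rec}.

\paragraph{KL case.} Let $v=(1-\gamma_t)u_{t-1}+\gamma_t\mathbf 1$. Each row of $v$ sums to $1+(m-1)\gamma_t$. By Gibbs' inequality in each row, every $u\in\cM$ satisfies
\[
f(u)\le\langle\theta-\log v,u\rangle+k\log(1+(m-1)\gamma_t).
\]
Hence $\langle\theta-\log v,\varphi(y_t)\rangle\ge f^\star-km\gamma_t$. The matrices $v$ and $u_t$ agree on the support of $\varphi(y_t)$. Using Gibbs' inequality once more,
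\begin{align*}
f(u_t)&=(1-\gamma_t)\langle\theta-\log u_t,u_{t-1}\rangle+\gamma_t\langle\theta-\log v,\varphi(y_t)\rangle\\
&\ge(1-\gamma_t)f(u_{t-1})+\gamma_t(f^\star-km\gamma_t),
\end{align*}
where the first term is absent for $t=1$. This is \eqref{eq:rec}.

\paragraph{From optimization to risk.} Since $\gamma_1=1$, we have $u_t\in\cM$ for $t\ge1$, and induction gives $e_t\le4A/(t+1)$. Put $u=u_{T-1}$. As $\hat y$ maximizes $\langle u,\varphi(\cdot)\rangle$,
\[
k\,\delta\ell(\hat y,q)\le\max_{y\in\cY}\langle\varphi(y)-\varphi(\hat y),\mu-u\rangle\le\min\{\sqrt{2k}\,\|\mu-u\|_2,\ \|\mu-u\|_1\}.
\]
The function $\Psi$ is $1/\beta$-strongly convex on $\cM$. In the Euclidean case this holds with $\beta=1$ for $\|\cdot\|_2$. In the KL case it holds with $\beta=k$ for $\|\cdot\|_1$ \cite[Proposition 2]{blondel}. Thus $\|w-P(\theta)\|^2\le2\beta(f^\star-f(w))$ for $w\in\cM$. Applying this to $u$ and to $\mu$, and using \eqref{eq:excess},
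\[
\|\mu-u\|\le\sqrt{8\beta A/T}+\sqrt{2\beta\,\delta s(\theta,q)}.
\]
Substitution gives both bounds. \hfill$\square$

\subsection{Conventions for the lower bounds}

Each proof draws an instance $(\cY,\MAP,q)$ from a finite family and gives the decoder a score that does not depend on the draw. It suffices to bound the average error of each deterministic decoder. Averaging over the random seed then gives a bad instance for each randomized decoder.

We assume that the decoder makes exactly $T$ calls. We extend it arbitrarily to sequences of answers that no oracle could produce, so that it can be run on simulated answers. Positions not mentioned in a construction carry the same letter in all labels.

We use two results of Hoeffding \cite{hoeffding}. First, a sum of $n$ independent $[0,1]$-valued variables exceeds its mean by $a$ with probability at most $e^{-2a^2/n}$, and likewise for the lower tail. Second, the sum $X$ of $n$ draws without replacement from a balanced $\pm1$ population satisfies $\EE e^{\lambda X}\le e^{\lambda^2n/2}$. We also use H\"older's inequality in the form
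\begin{equation}\label{eq:holder}
\EE|Z|\ge(\EE Z^2)^{3/2}/(\EE Z^4)^{1/2}.
\end{equation}

\subsection{Matching lower bounds (Proposition \ref{prop:tight})}\label{app:tight}

For general $\psi$, let $b=2$. For the KL loss, let $b$ be the largest even integer at most $\min\{m,2T\}$. Set $\kappa=\sqrt{b/(32T)}$, so that $1/(4\sqrt T)\le\kappa\le1/4$. We prove an error of at least $\kappa/100$, which implies both claims.

\paragraph{Construction.} Set
\[
n=2\lfloor(k-1)/4\rfloor,\qquad \eta=\lfloor\kappa n/16\rfloor/n,\qquad \Delta=\lfloor\kappa n/(4T)\rfloor .
\]
For $C$ large, we have $n\ge0.45k$, $\eta\ge\kappa/17$ and $\Delta\ge n/(32T^{3/2})$. A label has one flag position, $n$ signal positions and $n$ filler positions. Let $Z_\pm$ be the set of words in $\{1,2\}^n$ with exactly $(1/2\pm\eta)n$ ones.

Draw independently a uniform sign $\sigma$ and uniform words $c_1,\dots,c_T,h_1\in[b]^n$. Obtain $h_2,\dots,h_b$ by adding $1,\dots,b-1$ to every letter of $h_1$, modulo $b$. Let $B_t\subseteq[b]^n$ be the Hamming ball with center $c_t$ and radius $r_t=(T+1-t)\Delta\le\kappa n/4$. Define
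\begin{align*}
\cY_0&=\{2\}\times\{1,2\}^n\times[b]^n,\\
\cY_t&=\cY_{t-1}\cup\big(\{1\}\times(Z_+\cup Z_-)\times B_t\big)\qquad(1\le t\le T),\\
\cY&=\cY_T\cup\big(\{1\}\times Z_\sigma\times\{h_1,\dots,h_b\}\big).
\end{align*}
The oracle breaks ties in favor of the earliest set in the chain $\cY_0\subseteq\dots\subseteq\cY_T\subseteq\cY$, and then lexicographically.

Let $\bar\mu$ minimize $\Psi$ on the face of $\cM$ where the flag is $1$. Let $\nu$ be the indicator matrix of that flag entry. Since $\Psi$ is bounded, the flag entry of $P(K\nu)$ tends to one as $K\to\infty$. Also $\Psi(P(K\nu))\le\Psi(\bar\mu)$ for $K\ge0$. Continuity and uniqueness of $\bar\mu$ give $P(K\nu)\to\bar\mu$. There are finitely many draws, so we can fix one $K$ with $\|P(K\nu)-\bar\mu\|_1\le1$ for all of them. The decoder receives $\theta=K\nu$. We let $q$ be any distribution with mean $P(\theta)$, so that $\delta s(\theta,q)=0$.

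\paragraph{Step 1: the balls are unbalanced.} Split $[b]$ into $b/2$ fixed pairs. At filler position $j$, select from each pair the letter that occurs more often among $c_{1j},\dots,c_{Tj}$, taking the smaller letter on ties. Call the selected letters heavy.

The difference $Z$ between the two counts in a pair has $\EE Z^2=v:=2T/b\ge1$ and $\EE Z^4\le v+3v^2\le4v^2$. By \eqref{eq:holder}, $\EE|Z|\ge\sqrt v/2$. The expected number of $t$ for which $c_{tj}$ is heavy is $T/2+(b/4)\EE|Z|\ge T(1/2+\kappa)$. By exchangeability, each $c_{tj}$ is heavy with probability at least $1/2+\kappa$. Each letter of each $h_a$ is heavy with probability $1/2$.

Positions are independent. So, except with probability $(T+b)e^{-\kappa^2n/128}$, every $c_t$ has at least $(1/2+3\kappa/4)n$ heavy letters and every $h_a$ has at least $(1/2-\kappa/16)n$. Call this event $E_1$. On $E_1$, every word of every $B_t$ has at least $(1/2+\kappa/2)n$ heavy letters.

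\paragraph{Step 2: the projection favors $\sigma$.} Assume $E_1$. Write $\bar\mu$ as a mixture of labels, and let $\lambda$ be the weight of those with signal in $Z_{-\sigma}$. Their fillers lie in the balls. Hence the filler block of $\bar\mu$ has mass $(1/2+x)n$ on heavy letters, where
\begin{equation}\label{eq:x}
x\ge\lambda\kappa/2-\kappa/16 .
\end{equation}
Define
\[
G_b(x)=\frac b2\,\psi\Big(\frac{1+2x}b\Big)+\frac b2\,\psi\Big(\frac{1-2x}b\Big)-b\,\psi\Big(\frac1b\Big).
\]
By Jensen's inequality, the signal and filler blocks contribute at least $n[2\psi(1/2)+b\psi(1/b)+G_b(x)]$ to $\Psi(\bar\mu)$. Here we omit unused letters, whose contribution is constant. For the uniform mixture over $\{1\}\times Z_\sigma\times\{h_1,\dots,h_b\}$, these blocks contribute exactly $n[2\psi(1/2)+b\psi(1/b)+G_2(\eta)]$. Minimality of $\bar\mu$ gives $G_b(x)\le G_2(\eta)$.

In both of our cases $G_b=G_2$. Indeed, for the KL loss,
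\[
G_b(x)=(\tfrac12+x)\log(1+2x)+(\tfrac12-x)\log(1-2x)
\]
does not depend on $b$. Since $G_2$ is even and strictly convex, $x\le\eta\le\kappa/16$. Then \eqref{eq:x} gives $\lambda\le1/4$.

By uniqueness, $\bar\mu$ is invariant under permutations of the signal positions. Each of them therefore has letter $1$ with probability $1/2+\sigma\eta(1-2\lambda)$. The letter favored by $\sigma$ leads the other by at least $\eta$.

Suppose that $\hat y\in\cY$ has $W$ signal letters different from the favored one. Compare it with the label of $\cY_0$ that has the same filler and only favored signal letters. Changing the flag loses at most one, and replacing $\bar\mu$ by $P(\theta)$ loses at most one. Thus, on $E_1$,
\begin{equation}\label{eq:W}
k\,\delta\ell(\hat y,q)\ge\eta W-2 .
\end{equation}

\paragraph{Step 3: the oracle hides $\sigma$.} Simulate the decoder by answering its $t$th query with the best label of $\cY_t$, using the same tie rule. The simulation is independent of $\sigma$, and its $t$th query depends only on $c_1,\dots,c_{t-1}$.

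Fix that query. The deficit of a letter at a filler position is the highest score of a letter of $[b]$ there, minus its own score. For $\tau\ge0$, let $D_c(\tau)$ count the letters of a word $c$ whose deficit exceeds $\tau$. The best word within distance $r$ of $c$ removes the $r$ largest deficits. Its total deficit is
\begin{equation}\label{eq:deficit}
\int_0^\infty(D_c(\tau)-r)_+\,d\tau .
\end{equation}
Given the query, each of $c_t,\dots,c_T,h_1,\dots,h_b$ is uniform. Their counts at a fixed $\tau$ are thus sums of $n$ independent indicators, and have a common mean. At most $bn$ values of $\tau$ need to be considered. Except with probability
\[
2T(T+b)\,bn\,e^{-\Delta^2/(2n)},
\]
all these counts are within $\Delta/2$ of their mean, for every $t$ and $\tau$. Call this event $E_2$.

Regard each $h_a$ as a ball of radius zero. Let $c$ be one of $c_{t+1},\dots,c_T,h_1,\dots,h_b$, and let $r\le r_t-\Delta$ be its radius. On $E_2$, we have $D_{c_t}(\tau)-r_t\le D_c(\tau)-r$ for all $\tau$. By \eqref{eq:deficit}, the filler of any label outside $\cY_t$ can be replaced by a word of $B_t$ without lowering the score. The resulting label lies in $\cY_t$. By the tie rule, the true oracle gives the simulated answer. By induction on $t$, the true and simulated runs coincide on $E_2$.

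\paragraph{Step 4: averaging.} Recall that $b\le2T$, $\kappa^2\ge1/(16T)$ and $\Delta^2/(2n)\ge n/(2048T^3)$. For $C$ large, $E_1\cap E_2$ has probability at least $0.9$. The simulated output is independent of $\sigma$, so its count $W\le n$ has mean at least $n/2$. The contribution of $E_1\cap E_2$ to this mean is at least $0.4n$. Since $\delta\ell\ge0$, \eqref{eq:W} gives
\[
\EE\,\delta\ell\ge(0.4\eta n-2)/k\ge\kappa/100
\]
for $C$ large. \hfill$\square$

\subsection{Nearly linear dependence on the dimension (Proposition \ref{prop:short})}\label{app:short}

\paragraph{Construction.} Let $R=\lceil4/\epsilon\rceil$, and choose $\rho>0$ with $\log\frac1{2\rho}\ge2R(R\log R+\log2)$. Set $n=2\lceil\log_2m\rceil$, $k=(R+1)n$ and $T=\lfloor\rho m/64\rfloor$. Asymptotic notation refers to $m\to\infty$.

For $j\in[n]$, form a pool $Q_j\subseteq[m]$ by including each letter independently with probability $\rho$. Let $\cV$ be the set of words $w\in[m]^n$ with $w_j\in Q_j$ for at least $n/2$ positions. Independently, draw $\sigma\in[R]$ and $h_1\in[m]^n$ uniformly. Let $h_1,\dots,h_m$ be the shifts of the letters of $h_1$ modulo $m$. Writing $a^{Rn}$ for the letter $a$ repeated $Rn$ times, put
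\[
\cY=\{(a^{Rn},w):a\in[R],\ w\in\cV\}\cup\{(\sigma^{Rn},h_i):i\in[m]\}.
\]
Call the repeated letter the type of the label. Let $q$ have mean $P(0)$. Call the instance regular if $1\le|Q_j|\le2\rho m$ for all $j$. This has probability $1-o(1)$.

\paragraph{Step 1: most of the mass has type $\sigma$.} Consider a regular instance. The matrix $P(0)$ maximizes the sum of the row entropies over $\cM$. This sum is at least $n\log m$, as the uniform mixture of the labels $(\sigma^{Rn},h_i)$ shows.

Each of the first $Rn$ rows has entropy at most $\log R$. If the $j$th remaining row has mass $x_j$ on $Q_j$, its entropy is at most $\log2+\log m-x_j\log\frac1{2\rho}$. Let $\lambda$ be the $q$-mass of the types other than $\sigma$. Then $\sum_jx_j\ge\lambda n/2$, and so
\[
\frac\lambda2\log\frac1{2\rho}\le R\log R+\log2 .
\]
Hence $\lambda\le1/R$. Every label of type $\sigma$ has risk at most $2/(R+1)\le\epsilon$. Every other label has risk at least $(R-1)/(R+1)\ge1-2/R$.

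\paragraph{Step 2: the oracle hides $\sigma$.} Define a simulated answer to a query as follows. At each of the last $n$ positions, inspect the letters in decreasing order of score until one in the pool is found. Use this pool letter at the $n/2$ positions where it loses least against the top letter, and use the top letter elsewhere. Prepend the best type. All ties are broken by index, and the simulation stops if a pool is empty.

This answer is optimal among labels that end in a word of $\cV$. The true oracle returns it whenever it is defined and optimal in $\cY$. Otherwise the oracle returns the lexicographically first maximizer.

The simulated run depends only on the membership bits that it has inspected. At a given position, these bits, listed in order of first inspection, are therefore independent Bernoulli$(\rho)$ variables. Each query uncovers at most one new pool letter there. So more than $m/16$ letters are inspected only if the first $\lfloor m/16\rfloor$ bits contain at most $T$ ones. This has probability $e^{-\Omega(m)}$. With probability $1-o(1)$, at most $m/16$ letters are ever inspected at each position.

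Condition on such a run, which is independent of $(h_1,\sigma)$. Each $h_i$ has at least $n/2$ inspected letters with probability at most $2^n16^{-n/2}\le m^{-2}$. With probability at least $1-1/m$, then, every $h_i$ has at least $n/2$ letters that were never inspected. For any query of the run, replacing these by the best pool letters does not lower the score and gives a word of $\cV$. The true and simulated runs therefore coincide with probability $1-o(1)$.

The simulated output has type $\sigma$ with probability at most $1/R$. The decoder's risk, averaged over regular instances, is thus at least $(1-2/R)(1-1/R-o(1))$. This is at least $1-\epsilon$ for large $m$. \hfill$\square$

\subsection{Optimality of the Euclidean projection loss (Proposition \ref{prop:all})}\label{app:all}

\paragraph{Construction.} We use two letters, written $\pm1$. Let $N=12T$, and let $n$ be the largest multiple of $2^N$ less than $k$. Then $n\ge4^N$ and $k\le n+2^N$. Draw $V$ uniformly among the $N\times n$ sign matrices in which each of the $2^N$ possible columns occurs equally often. Let $v_1,\dots,v_N$ be its rows. Using one flag position, put
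\[
\cY=\{(+1,v_i):i\in[N]\}\cup\{(-1,w):w\in\{\pm1\}^n\}.
\]
Call the first $N$ labels listed and the others free. Let $q$ be uniform on the listed labels. The oracle returns the optimal listed label of smallest index if there is one. Otherwise it returns the lexicographically first optimal free label, which is a function of the query alone. Let $\nu$ be the indicator matrix of the entry for flag $+1$.

\paragraph{Step 1: $\delta s(K\nu,q)\to0$ as $K\to\infty$.} Every permutation of the rows of $V$ can be realized by permuting its columns. So the group of column permutations that preserve the set of rows preserves $\cY$ and $q$, and acts transitively on the listed labels.

Take any $\theta$, and let $\bar\theta$ be its average under this group. Symmetry and convexity give $s(\bar\theta,q)\le s(\theta,q)$. All listed labels have the same score under $\bar\theta$. For all large $K$, each of them therefore maximizes the score under $K\nu-\bar\theta$. Margin-monotonicity gives
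\[
s(K\nu,q)\le s(\bar\theta,q)\le s(\theta,q).
\]
Since $\theta$ was arbitrary, the claim follows.

\paragraph{Step 2: the decoder fails at $K\nu$ for every $K$.} For a label $y$ whose word after the flag is $w$, the $n$ positions of $w$ contribute
\[
\frac n2+\frac1{2N}\sum_{i=1}^N\langle w,v_i\rangle
\]
to $\langle\varphi(y),\mu\rangle$. Let $Z_i$ denote a sum of $i$ independent uniform signs. For the letterwise majority word, the sum above equals $n\EE|Z_N|$. By \eqref{eq:holder} and $\EE Z_N^4\le3N^2$, this is at least $n\sqrt{N/3}=2n\sqrt T$.

For $\iota\in\{0,\dots,N\}^T$, simulate the decoder by answering query $t$ with listed label $\iota_t$, or with the first best free label if $\iota_t=0$. Let $w_\iota\in\{\pm1\}^n$ be the output word, set to all ones if the output has the wrong form. Fix a set $I_\iota\subseteq[N]$ of size $T$ containing the nonzero entries of $\iota$. Then $w_\iota$ depends only on the rows in $I_\iota$, and
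\[
\sum_{i\in I_\iota}\langle w_\iota,v_i\rangle\le n\,\EE|Z_T|\le n\sqrt T .
\]
These rows split the columns into $2^T$ classes. Given them, a row $v_i$ with $i\notin I_\iota$ is a uniform balanced sign vector on each class, independently across classes. Moreover, $\langle w_\iota,v_i\rangle$ is twice the sum of $v_i$ over the positions where $w_\iota=+1$. Hoeffding's bound for sampling without replacement gives $\EE e^{\lambda\langle w_\iota,v_i\rangle}\le e^{2\lambda^2n}$.

Let $X$ be the maximum of zero and of all $\langle w_\iota,v_i\rangle$ with $i\notin I_\iota$. It is a maximum of at most $(N+1)^{T+1}$ variables obeying this bound, so
\[
\EE X\le\sqrt{8n(T+1)\log(N+1)} .
\]
The true run is one of the simulated runs, and the flag contributes at most one. Comparing the output with the free majority label gives
\[
k\,\EE\,\delta\ell\ \ge\ \frac{2n\sqrt T-n\sqrt T-N\,\EE X}{2N}-1\ \ge\ \frac n{24\sqrt T}-\sqrt{2n(T+1)\log(N+1)}-1 .
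\]
Since $\sqrt n\ge2^{12T}$, the subtracted terms total at most $2\%$ of the first. Since $k\le(1+2^{-12})n$, we obtain $\EE\,\delta\ell\ge1/(25\sqrt T)$.

\paragraph{Step 3: fixing the instance.} Given a randomized decoder, Step 2 provides a bad matrix $V$ for each positive integer $K$. There are finitely many matrices, so one of them is bad for infinitely many $K$. Together with Step 1, this proves the first inequality. The second follows from Proposition~\ref{prop:upper}. \hfill$\square$

\subsection{Exponential cost of the CRF loss (Proposition \ref{prop:crf})}\label{app:crf}

We again use the letters $\pm1$. Let $n=k/2$ and $r=n/16$. Given a target word in $\{\pm1\}^n$ and an ordering of its positions, let $D_v(i)$ count the disagreements of $v$ with the target among the first $i$ positions.

\paragraph{A small set with high scores.} There is a set $\cV$ of at most $n^32^{3r}$ words such that, for every target and ordering, some $v\in\cV$ satisfies
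\begin{equation}\label{eq:prefix}
D_v(i)\le(i-3r)_+/2\qquad\text{for all }i\in[n].
\end{equation}
Indeed, a uniform word agrees with the target on the first $3r$ positions with probability $2^{-3r}$. On the remaining $n'=n-3r$ positions, its disagreements never outnumber its agreements with probability $\binom{n'}{\lfloor n'/2\rfloor}2^{-n'}\ge1/n$, by the reflection principle. So $n^32^{3r}$ independent words all violate \eqref{eq:prefix} with probability at most $e^{-n^2}$. There are only $2^nn!<e^{n^2}$ targets and orderings. Fix such a set $\cV$.

\paragraph{Construction.} Draw a sign $\sigma$ and a word $c$ uniformly and independently. Let $B$ be the Hamming ball of radius $r$ around $c$, so that $|B|\ge(n/r)^r=2^{4r}$. Put
\[
\cY=\{(a^n,v):a=\pm1,\ v\in\cV\}\cup\{(\sigma^n,w):w\in B\}.
\]
The oracle breaks ties in favor of the first set, and then lexicographically. Let $q$ be uniform on $\cY$. The gradient of the CRF risk vanishes at $\theta=0$, so this score is a minimizer.

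Labels beginning with $-\sigma$ have total mass at most $|\cV|/|B|=o(1)$. Changing the first block of such a label to $\sigma^n$ gives a label whose risk is lower by $1/2-o(1)$.

\paragraph{The oracle hides $\sigma$.} Simulate the decoder at $\theta=0$ using only the first set of labels. Its queries and output do not depend on $(c,\sigma)$. For a given query, let the target consist of the higher-scoring letters in the second block. Order these positions by decreasing score gap, $a_1\ge\dots\ge a_n\ge a_{n+1}=0$. A word $v$ scores less than the target by
\[
\sum_{i=1}^n(a_i-a_{i+1})D_v(i).
\]
Except with probability $ne^{-r^2/(2n)}=ne^{-n/512}$, we have $D_c(i)\ge(i-r)/2$ for all $i$. Every $w\in B$ then has $D_w(i)\ge(i-3r)_+/2$ for all $i$. By \eqref{eq:prefix}, some word of $\cV$ scores at least as high as every word of $B$.

Since $T\le e^{n/600}$, the true and simulated runs coincide with probability $1-o(1)$. The output therefore begins with $-\sigma$ with probability at least $1/2-o(1)$. Its expected excess risk is at least $1/4-o(1)$, which exceeds $1/5$ for large $k$. \hfill$\square$

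\end{document}
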